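# Roadmap Planners Can Measure Their Own Optimality Gap: An Exact Asymptotic Law for Smooth Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for sampling-based roadmaps bound the excess length of a solution using quantities that the planner does not know, such as the clearance and the optimal length. This work determines the excess length itself to first order, and shows that the planner can measure it. The setting is Euclidean space of any dimension $d\ge2$, with uniform samples and a query whose straight segment is blocked. Near the shortest paths, the free space is given by $C^2$ constraints in general position. For every connection radius, from a sufficiently large multiple of the PRM\* radius up to infinity, the optimality gap is asymptotic to a deterministic integral along a shortest path. This integral has a scaling symmetry that is independent of the obstacles: halving the samples and multiplying the radius by $2^{1/(2d-1)}$ multiplies it by $2^{2/(2d-1)}$. Two roadmap costs therefore give an estimate whose ratio to the true gap tends to one almost surely. A stopping criterion follows which, as the tolerance tends to zero, nearly matches an oracle that knows the optimal length. For radii of PRM\* order, the same estimate also works among polyhedral and other Lipschitz obstacles.

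## 1 Background

Probabilistic roadmaps (Kavraki et al., 1996) were first analyzed for completeness. Karaman and Frazzoli (2011) then showed that PRM\*, whose radius has order $(\log n/n)^{1/d}$, converges to the optimal length. Dobson, Moustakides and Bekris (2014) asked what can be said at the iteration where the planner actually stops. They studied one path through a chain of balls and proposed two uses for their bound: predicting the optimal length online, and stopping automatically. Their criterion takes a clearance and an estimate of the optimal length as input. Reasoning about many paths at once was left open.

Later work improved the a priori bounds. Janson et al. (2015) obtained a convergence rate approaching $n^{-1/d}$ in the absence of obstacles. Guarantees for deterministic samples were given by Janson, Ichter and Pavone (2018), Tsao, Solovey and Pavone (2020), and Panasoff and Solovey (2025). Solovey and Kleinbort (2020) treated roadmaps of constant mean degree, and Díaz et al. (2016) compared hop distance with Euclidean distance in the empty square. These results do not determine how far a roadmap solution among obstacles actually is from the optimum.

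This work answers that question asymptotically, for queries whose straight segment is blocked and radii above a fixed multiple of the PRM\* radius. Its contributions are the following:

- **An exact law for the gap.** Among smooth obstacles, the gap with $n$ samples and radius $r$ is asymptotic to an integral along a shortest path (Theorem 2). Its order is $(nr^d)^{-2/(d-1)}+n^{-2/(2d-1)}$. The first-order law for radii of PRM\* order also holds among Lipschitz obstacles (Theorem 1).
- **An asymptotically exact estimate of the gap.** In both settings the gap can be read from two roadmap costs (Theorem 3). The formula involves no clearance, curvature or unknown constant.
- **A stopping criterion.** For small tolerances it is correct, and it stops no later than an oracle with a slightly stricter tolerance (Corollary 1).

Several tools are borrowed. Subadditivity and block arguments come from first-passage percolation (Hammersley and Welsh, 1965; Kesten, 1986), and one first-moment count is of the kind used by Berger and Torri (2019). Parabolic rescaling near a curved boundary is familiar from random polytopes (Calka, Schreiber and Yukich, 2013). In the plane, the curvature term below has the same form as the perimeter deficit of a random convex hull (Rényi and Sulanke, 1964). The estimate is a Richardson extrapolation, and the comparison with an oracle follows Chow and Robbins (1965).

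## 2 Problem Setup

**Definition 1 (Planning problem).** The free space is a compact set $F\subset\mathbb R^d$, $d\ge2$, whose boundary has zero volume. The start $q_s$ and goal $q_g$ are distinct interior points joined by a rectifiable path in $F$. The minimum length of such a path is $I^*$. The query is *blocked* if $I^*>|q_s-q_g|$.

Shortest paths are parametrized by arclength and need not be unique. By the Arzelà–Ascoli theorem they form a compact set. Free paths whose lengths tend to $I^*$, run at constant speed on $[0,I^*]$, approach this set uniformly.

The planner operates as follows:

- It draws independent uniform samples from $F$. The vertices are the first $n$ samples, $q_s$ and $q_g$.
- It joins two vertices if their distance is at most $r\in(0,\infty]$ and the segment between them lies in $F$.
- It returns the length $I(n,r)$ of the shortest roadmap path, or $\infty$ if there is none.

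The *gap* is $G(n,r)=I(n,r)-I^*$, and the sample density is $\lambda=n/|F|$. Radii will satisfy
$$\lambda r^d\ge\kappa_d\log n,\tag{1}$$
where $\kappa_d$ is a sufficiently large constant depending only on $d$. This range includes PRM\* with a large enough constant, PRM with a fixed radius, and the complete visibility graph.

**Assumption 1 (Smooth obstacles).** In an open set containing all shortest paths, $F$ is given by finitely many $C^2$ inequalities $h_i\ge0$. At each point of $F$ in this set, the gradients of the vanishing $h_i$ are linearly independent.

Obstacles may overlap, and a shortest path may run along several of them at once. The geometry away from the shortest paths is unrestricted.

For $t>0$, let $I^*_t$ be the optimal length with clearance $t$. Let $I^*_{-t}$ be the optimal length in the $t$-neighborhood of $F$.

**Assumption 2 (Stable optimum).** For some $c>0$, $I^*_t-I^*_{-t}=O(t^c)$ as $t\to0$.

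Assumption 2 holds with $c=1$ if $F$ is the closure of a Lipschitz domain, and also under Assumption 1. In both cases there is a smooth inward vector field near the shortest paths. Moving a path by $Ct$ along this field gains clearance $t$ and changes its length by $O(t)$.

**Property 1 (Asymptotically exact gap estimate).** A statistic $\widehat G_n$ computed by the planner is asymptotically exact if $\widehat G_n/G(n,r_n)\to1$ almost surely.

One standard regularity fact is used (Canino, 1988; see also Alexander, Berg and Bishop, 1987). Under Assumption 1, a shortest path $\gamma$ between any two points that stays in the open set has a Lipschitz derivative, and almost everywhere
$$-\gamma''=\sum_i\mu_i\nabla h_i(\gamma),\qquad \mu_i\ge0,\qquad \mu_ih_i(\gamma)=0.\tag{2}$$
Since $(h_i\circ\gamma)''=0$ almost everywhere on $\{h_i\circ\gamma=0\}$, it follows that
$$|\gamma''|^2=\sum_i\mu_i\nabla^2h_i(\gamma',\gamma').\tag{3}$$
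After shrinking the open set, the first two derivatives of each $h_i$ are bounded by a constant $K$ and the linear independence is uniform. Then (2) and (3) bound $\gamma''$ and $\mu$ uniformly.

## 3 Derivation

This section first defines the excess length per unit length in a local model. It then shows that the gap of a roadmap is the integral of this quantity.

### 3.1 Deriving the local cost

Let $\gamma$ be a shortest path and $\Gamma=\gamma+u$, where $u$ vanishes at both ends. The inequality $|\Gamma'|\le(1+|\Gamma'|^2)/2$ and an integration by parts give
$$\operatorname{len}\Gamma-I^*\le\mathcal A(u):=\tfrac12\int(|\Gamma'|^2-1)=\int\big(\tfrac12|u'|^2-\gamma''\cdot u\big).\tag{4}$$
Where $\Gamma$ traverses a segment at constant speed, $u''=-\gamma''$. Seen from $\gamma$, roadmap edges therefore look like parabolas.

To define the model, take linearly independent vectors $\nu_1,\dots,\nu_p\in\mathbb R^{d-1}$, with $p\ge0$, and numbers $k_i\ge0$. Put
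$$\mathcal K=\{v:\nu_i\cdot v\ge0\text{ for all }i\},\qquad f=\sum_ik_i\nu_i.$$
Place a Poisson process of intensity $\lambda$ on $\mathbb R\times\mathbb R^{d-1}$, and fix $\rho\in(0,\infty]$ and $\Lambda\ge1$.

- The *action* of a curve $v$ is $\int(\frac12|v'|^2+f\cdot v)$. Both terms are nonnegative in $\mathcal K$. For given ends, the action is minimized by the parabola with $v''=f$.
- An *arc* is such a parabola that joins two Poisson points, stays in $\mathcal K$, and has duration at most $\rho$.
- A *chain* on $[0,M]$ is a curve of finite action in $\mathcal K$, together with a finite partition of $[0,M]$ into arcs and *breaks*. A break is any interval of length at least $\Lambda$.
- The *cost* of a chain is its action plus $\Lambda$ times the total length of its breaks.

For $M\ge\Lambda$, let $W(M)$ be the infimal cost of a chain with $v(0)=v(M)=0$. Then $0\le W(M)\le\Lambda M$, and only chains with $|v|\le M\sqrt{2\Lambda}$ matter. Concatenation makes $\mathbb EW(M)$ subadditive. Define
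$$e_\Lambda=\lim_{M\to\infty}\frac{\mathbb EW(M)}M=\inf_M\frac{\mathbb EW(M)}M,\qquad e(\mathcal K,f,\rho,\lambda)=\lim_{\Lambda\to\infty}e_\Lambda .$$
The second limit is increasing.

*Scaling.* The map $(t,v)\mapsto(\alpha t,\beta v)$ preserves $\mathcal K$ and multiplies the action per unit time by $(\beta/\alpha)^2$. It changes the minimum length and the price of breaks by fixed factors, which do not affect the limit in $\Lambda$. Hence
$$e\Big(\mathcal K,\frac{\beta}{\alpha^2}f,\ \alpha\rho,\ \frac{\lambda}{\alpha\beta^{d-1}}\Big)=\frac{\beta^2}{\alpha^2}\,e(\mathcal K,f,\rho,\lambda).\tag{5}$$

*Continuity.* The cost does not increase when $\rho$ or $\lambda$ increases. Nor does it increase when $f$ is replaced by $\theta f$ with $\theta\in[0,1]$: each new parabola is a convex combination of the old one and its chord, and it minimizes the new action. So for $\beta\ge1$,
$$e(\mathcal K,f,\rho,\lambda)\le e(\mathcal K,f,\rho,\lambda\beta^{1-d})\le e(\mathcal K,\beta f,\rho,\lambda\beta^{1-d})=\beta^2e(\mathcal K,f,\rho,\lambda).$$
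Equation (5) converts small rescalings of $f$ and $\rho$ into small changes of $\lambda$.

*Walls with $k_i=0$.* Choose $\zeta$ with $\nu_i\cdot\zeta=1$ and $\nu_j\cdot\zeta=0$ for $j\ne i$. Translation by $\zeta$ preserves the action and the other walls. For fixed $M$, translation by a large multiple of $\zeta$ makes every relevant chain avoid wall $i$. Concatenating many translated chains, with one extra break at each end, shows that this wall does not affect $e_\Lambda$.

*Finiteness.* Let $s=\min(\rho,1)/2$. In each slab $js\le t\le js+s/2$, take the Poisson point of least $|v|$ among those with $\nu_i\cdot v\ge|\nu_i||f|$ for all $i$. Consecutive points are joined by arcs of finite expected action. This bounds $e_\Lambda$ independently of $\Lambda$.

*Positivity.* A parabola of duration $t$ in $\mathcal K$ has action at least
$$|f|^2t^3/24.\tag{6}$$
Let $\rho_0=\rho$ if $\rho<\infty$, and let $\rho_0=1$ if $\rho=\infty$ and $f\ne0$. For large $\theta$, a chain of cost at most $M/\theta$ spends at least half its time on arcs of duration at most $\rho_0$. It therefore visits $m=\lceil M/2\rho_0\rceil$ Poisson points.

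Give each time-ordered $m$-tuple of points the weight $\exp(-t_m-\theta\sum|\Delta v|^2/2\Delta t)$, with increments starting from the origin. The tuple just found has weight at least $\exp(-2M)$. By the Mecke formula, the expected total weight is
$$\Big(\lambda\int_0^\infty \exp(-t)(2\pi t/\theta)^{(d-1)/2}dt\Big)^m .$$
This is at most $\exp(-3M)$ for large $\theta$. Thus $e\ge1/\theta$, with $\theta$ independent of $\mathcal K$. The following lemma collects these facts.

**Lemma 1 (Local cost).** The function $e$ is finite and satisfies (5). Multiplying $f$, $\rho$ and $\lambda$ by factors $1+O(\varepsilon)$ changes it by a factor $1+O(\varepsilon)$. Walls with $k_i=0$ affect neither $e_\Lambda$ nor $e$. There are positive constants $c_d,c'_d,c''_d$ such that
$$e(\mathcal K,f,\rho,\lambda)\ge e(\mathcal K,0,\rho,\lambda)=c_d(\lambda\rho^d)^{-\frac2{d-1}},\qquad e(\mathcal K,f,\infty,\lambda)\ge c''_d\big(|f|^d/\lambda\big)^{\frac2{2d-1}}.$$
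If $\mathcal K$ is a half-space, then $e(\mathcal K,f,\infty,\lambda)=c'_d(|f|^d/\lambda)^{2/(2d-1)}$.

### 3.2 Deriving the probability of a cheap chain

The roadmap can choose where to enter and leave a region, so a bound for chains with free ends is needed. Let $\rho<\infty$, let all $k_i$ be positive, and let $c<c'<e_\Lambda$.

For integer $M$, the variable $W(M)$ depends on $M$ independent unit slabs. Changing one slab changes $W(M)$ by at most $\Lambda(\Lambda+2\rho)$, because the slab can be covered by a break. McDiarmid's bounded differences inequality makes $\mathbb P(W(M)\le c'M)$ exponentially small in $M$.

Now take a chain of cost at most $cM$ with $v(0)$ in a given unit cube. Write $v=y+z$, with $y$ in the span of the $\nu_i$ and $z$ orthogonal to it.

On $\mathcal K$, the term $f\cdot v$ is at least a constant times $|y|$. Suppose that $|y|=H$ at some time. On an interval of length $M^{1/3}$ containing that time, $|y|$ either stays above $H/2$ or changes by $H/2$. In both cases the action bound gives $H=O(M^{2/3})$. Project $y(t)$ radially onto the ball of radius $\min(t,M-t)$. This keeps the curve in $\mathcal K$, changes it only within $O(M^{2/3})$ of the ends, and adds $O(M^{2/3})$ to the action.

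Next round $z(0)$ and $z(M)$ to a unit lattice. There are $O(M^{d-1})$ possibilities, since $|z(M)-z(0)|=O(M)$. Subtract the affine function with the rounded end values. This shear preserves arcs and the law of the Poisson process, and it adds at most $O(1/M)$ to the action. A linear correction on the first and last unit intervals brings both ends to zero at cost $O(\sqrt M)$.

After the altered ends are declared breaks, the cost is at most $cM+O(M^{2/3})<c'M$. A union bound over the shears gives the following.

**Lemma 2 (Cheap chains are rare).** Let $\rho<\infty$, all $k_i>0$, and $c<e_\Lambda$. For all large integers $M$ and every unit cube $Q$, the probability that some chain on $[0,M]$ starts in $Q$ and costs at most $cM$ is at most $\exp(-\sqrt M)$.

### 3.3 Deriving an upper bound on the gap

In this subsection and the next, the samples form a Poisson process of intensity $\lambda\to\infty$, and $G$ denotes the gap. The standing hypothesis is:

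**(H)** Assumption 1 holds. Either $\lambda r^d\ge(\log\lambda)^2$, or the segment $q_sq_g$ lies in the interior of $F$ and $\lambda r^d\ge\frac12\kappa_d\log\lambda$.

The typical edge will have length $a$ and make an angle $\sigma$ with the shortest path, where
$$a=\min\big(r,\lambda^{-1/(2d-1)}\big),\qquad \sigma=(\lambda a^d)^{-1/(d-1)}.$$
Thus $a\le\sigma\to0$ and $\lambda a(a\sigma)^{d-1}=1$. Consider any sequence along which $(a/\sigma,r/a)\to(b,\rho)\in[0,1]\times[1,\infty]$.

Along a shortest path $\gamma$, the gradient of each vanishing constraint is orthogonal to $\gamma'$. Let $\mathcal K_\gamma(x)\subset\gamma'(x)^\perp$ be the cone defined by these gradients, and set
$$\Phi_\gamma=\int_0^{I^*}e\big(\mathcal K_\gamma(x),-b\gamma''(x),\rho,1\big)\,dx,\qquad\Phi(b,\rho)=\inf_\gamma\Phi_\gamma.$$
The finiteness argument bounds all these integrands by one constant $A$.

Fix $\gamma$ and a small $\varepsilon>0$. Split the samples into *main* samples of intensity $(1-\varepsilon)\lambda$ and *reserve* samples of intensity $\varepsilon\lambda$. The main samples will supply a path with few breaks, and the reserve will close them.

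*One block.* Fix $\Lambda$ and $M$. On $[x,x+Ma]$, consider free curves $\gamma+u$ with $u=0$ at both ends. The interval must be partitioned into breaks of length at least $\Lambda a$ and roadmap edges traversed at constant speed. Edges may use only main samples whose nearest point on $\gamma$ lies inside the block. Let $V(x)$ be the infimum of
$$\frac1{a\sigma^2}\int\big(\tfrac12|u'|^2+|\gamma''\cdot u|\big)+\frac\Lambda a\,(\text{total length of breaks}).$$
Then $0\le V(x)\le\Lambda M$, and disjoint blocks are independent.

Let $x$ be a Lebesgue point of $\gamma''$ at which (2) holds, and use the chart
$$(t,v)\mapsto\gamma(x+at)+a\sigma v,\qquad v\perp\gamma'(x).$$
On bounded sets it is injective, with Jacobian $(1+o(1))/\lambda$. The main samples can thus be coupled to contain the free images of the points of a fixed model process of intensity $1-2\varepsilon$ on such a set.

Take a nearly optimal model chain for $\mathcal K=\mathcal K_\gamma(x)$ and $f=-b\gamma''(x)$. Almost surely no arc touches a wall or has duration exactly $\rho$. After a small perturbation of the breaks, $\nu_i\cdot v\ge c|v|$ along the chain for some $c>0$. For each constraint vanishing at $\gamma(x)$,
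$$h_i(\gamma(x+at)+a\sigma v)\ge a\sigma\big(\nu_i\cdot v-o(1)|v|\big),$$
so the image of the chain is eventually free.

Replace the image of each arc by its chord. On a chord, $u(x+at)/a\sigma$ has second derivative $-(a/\sigma)\gamma''(x+at)$, which tends to $f$ in $L^1$. The rescaled chords thus converge in $C^1$ to the arcs. They are eventually free and no longer than $r$, and their costs converge. Since $V$ is bounded,
$$\limsup\mathbb EV(x)\le\mathbb EW(M),$$
where $W$ has parameters $(\mathcal K_\gamma(x),-b\gamma''(x),\rho,1-2\varepsilon)$.

*All blocks.* Tile $[0,I^*]$ by blocks, adding the two leftover ends to the adjacent breaks. By averaging, some offset of the tiling has $a\sum\mathbb EV\le M^{-1}\int\mathbb EV(x)\,dx$. Apply the reverse Fatou lemma, take $M$ large, and use Lemma 1 and Hoeffding's inequality. Except with probability exponentially small in $1/a$, there is then a free curve $\Gamma=\gamma+u$, made of edges and breaks, with
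$$\mathcal A(u)\le\sigma^2(\Phi_\gamma+C\varepsilon),\qquad\|u'\|_2\le C\sigma,\qquad\text{total length of breaks}\le C/\Lambda.\tag{7}$$
Here $C$ does not depend on $\Lambda$ or $M$. Also $\sup|u|=o(a)$.

*Closing the breaks.* Linear independence and compactness give $c\in(0,1/100)$ and unit vectors $\zeta(x)\perp\gamma'(x)$ with the following property. If $z\in F$ is within $c$ of $\gamma(x)$, and $w$ has length at most $c$ and angle at most $c$ with $\zeta(x)$, then $h_i(z+w)\ge c|w|$ for all $i$.

Call a point *safe* if every $h_i$ is at least $Ka^2$ there. By Taylor's formula, a segment of length at most $a$ from a free point to a safe point is free.

Divide each maximal break into at least two equal cells, of length between $a/3$ and $a/2$. For each interior division point $x_j$, let $R_j(D)$ consist of the points $\Gamma(x)+w$ with
$$|x-x_j|\le a/20,\qquad w\perp\gamma'(x_j),\qquad\angle(w,\zeta(x_j))\le c,\qquad (K/c)\,a\sigma\le|w|\le Da\sigma .$$
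For $2K/c\le D\le c/\sigma$, these sets are safe and pairwise disjoint. Slicing orthogonally to $\gamma'(x_j)$ shows that each has volume at least a constant times $D^{d-1}/\lambda$.

Let $D_j$ be the least $D$ in this range for which $R_j(D)$ contains a reserve sample, or $c/\sigma$ if there is none. Given the main samples, the $D_j$ are independent. Their moments are bounded independently of $\lambda$, $\Lambda$ and $M$.

In the first case of (H), every $R_j(c/\sigma)$ contains a reserve sample, except with probability $O(\lambda^{-20})$. In the second case there are no obstacles near $\gamma$, and a missing sample is replaced by any sample within $a/100$ of $\Gamma(x_j)$. If $\kappa_d$ is large, every free ball of this radius contains a sample, except with probability $O(\lambda^{-20})$.

Write the chosen samples as $\Gamma(x'_j)+w_j$. Joining them in order closes every break with free edges shorter than $a\le r$.

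To bound the length, first interpolate $\Gamma$ affinely at the $x'_j$ within each break. This does not increase $\mathcal A$, by its first expression in (4), and it keeps $\|u'\|_2=O(\sigma)$. Then add the piecewise affine function $w$ that equals $w_j$ at $x'_j$ and vanishes outside the breaks. With $Y=a\sum D_j^2$, both $\|w'\|_2^2$ and $\|w\|_1$ are $O(\sigma^2Y)$. So $\mathcal A$ increases by $O(\sigma^2(\sqrt Y+Y))$.

By (7), the sum defining $Y$ has $O(1/\Lambda a)$ terms. Rosenthal's inequality gives $Y\le C_\varepsilon/\Lambda$, except with probability smaller than any power of $a$. Taking $\Lambda$ large in terms of $\varepsilon$ proves the following.

**Lemma 3 (Upper bound).** Under (H), for every $\varepsilon>0$,
$$\mathbb P\big(G>\sigma^2(\Phi(b,\rho)+\varepsilon)\big)=O(\lambda^{-20}).$$

### 3.4 Deriving a lower bound on the gap

This bound must hold for all roadmap paths at once. Fix a shortest path $\gamma$ and $\varepsilon>0$. It suffices to find $\delta_0>0$ such that, except with probability $O(\lambda^{-20})$, every simple roadmap path within uniform distance $\delta_0$ of $\gamma$ has length at least $I^*+\sigma^2(\Phi_\gamma-C\varepsilon)$. Finitely many such neighborhoods then cover all paths of length $I^*+o(1)$.

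*Comparison with short geodesics.* Cut the roadmap path at parameter multiples of a small constant $\ell$ that divides $I^*$. Connect the cut points, inside $F$, to a fixed $\lambda^{-5}$-net of $F$ containing $q_s$ and $q_g$. This adds length $o(\sigma^2)$.

Each piece $\pi$ now joins two net points. For each such pair fix a shortest path $\tilde\gamma$ between them, with multipliers $\tilde\mu$. The lengths of the paths $\tilde\gamma$ sum to at least $I^*$, so it suffices to bound each excess $E=\operatorname{len}\pi-\operatorname{len}\tilde\gamma$. There are only polynomially many pairs, so $\tilde\gamma$ may be treated as deterministic.

Extend $\tilde\gamma$ a short distance along its end tangents, with $\tilde\mu=0$ there. Parametrize $\pi$ by arclength $\tau$, and write $\pi=\tilde\gamma(x)+u$ using the nearest-point projection. Let $\phi$ be the angle between $\dot\pi$ and $\tilde\gamma'(x)$. Differentiating $u\cdot\tilde\gamma'=0$ gives $(1-u\cdot\tilde\gamma'')\dot x=\cos\phi$. Hence
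$$E=\Theta-\int(u\cdot\tilde\gamma'')\,\dot x\,d\tau,\qquad\Theta=\int(1-\cos\phi)\,d\tau .$$
Also $\sup|u|\le\int\sin\phi\,d\tau\le C\sqrt{\ell\Theta}$.

Where $\dot x<0$, one has $1-\cos\phi\ge1$, and $(u\cdot\tilde\gamma'')\dot x=O(\ell)$. Where $\dot x\ge0$, equation (2) and Taylor's formula give $-u\cdot\tilde\gamma''\ge\sum\tilde\mu_ih_i(\pi)-C|u|^2$. Therefore
$$E\ge\int\Big[(1-C\ell)(1-\cos\phi)+\sum_i\tilde\mu_i(x)\,h_i(\pi)\,\dot x^+\Big]d\tau.\tag{8}$$
The integrand is nonnegative, so any part of $\pi$ may be discarded.

If $E>A\sigma^2\ell$, the piece already contributes enough. Otherwise
$$\sup|u|\le\int\sin\phi\,d\tau\le C\sigma\ell.\tag{9}$$

*Convergence of the multipliers.* Inequality (8) holds for any free curve of length $O(\ell)$ with these ends, so short geodesics are unique. Thus, as $\delta_0\to0$, the path $\tilde\gamma$ converges in $C^1$ to the corresponding piece of $\gamma$. Every weak limit of $\tilde\mu$ satisfies (2) for $\gamma$, and so equals $\mu$.

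By (3), $\int|\tilde\gamma''|^2$ then converges to $\int|\gamma''|^2$. Consequently $\tilde\gamma''\to\gamma''$ strongly in $L^2$. Linear independence gives
$$\tilde\mu\to\mu\quad\text{in }L^1.\tag{10}$$

*Choice of constants.* The *model at $x$* has $f=-b\gamma''(x)$, intensity $1+\varepsilon$, and only the walls with $b\mu_i(x)>0$. Let $e_x$ be its local cost at radius $(1+\varepsilon)\rho$. By Lemma 1, $\int e_x\,dx\ge\Phi_\gamma-C\varepsilon$.

Remove a set of measure at most $\varepsilon$ from $\{x:e_x>\varepsilon\}$. On the remaining set $X$, the following can be arranged, in this order:

1. The positive multipliers are bounded away from zero, and one value of $\Lambda$ gives $e_\Lambda>e_x-\varepsilon$.
2. If $\rho<\infty$, put $\rho'=(1+\varepsilon)\rho$. If $\rho=\infty$, then $f\ne0$ on $X$, and one finite $\rho'\ge\Lambda$ satisfies $|f|^2\rho'^2\ge24\Lambda/\varepsilon$.
3. One large $M$ makes the conclusion of Lemma 2 hold at radius $\rho'$, with $c=e_x-\varepsilon$.

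Below, a quantity is *small* if, for this $M$, it can be made arbitrarily small by taking a parameter $\eta$ and then $\ell$ and $\delta_0$ small, and finally $\lambda$ large.

Divide $\tilde\gamma$ into $m$ blocks of length $(M+2)a$, discarding the remainder. A point $x\in X$ *represents* its block if the mean of $|\tilde\mu-\mu(x)|$ over the block is at most $\eta$. By (10) and the continuity of translation in $L^1$, all but measure $\varepsilon\ell$ of $X$ in this piece consists of representatives. In each block $B$ that has representatives, fix one, $x_B$, with $e_{x_B}$ at least the average of $e_x$ over them.

*From a block to a chain.* Take a parallel orthonormal normal frame $N(x)$ along $\tilde\gamma$, and write $u=N(x)w$. Then $\dot w=N^{\mathsf T}\dot\pi$, so $|\dot w|=\sin\phi$. Rescale by $t=x/a$ and $v=w/a\sigma$. The samples in the tube (9) are then contained in a Poisson process of intensity $1+\varepsilon$.

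Let $\pi_B$ be the part of $\pi$ between the first times that $x$ reaches the two ends of $B$, and let $E_B$ be its contribution to (8). The *core* of $B$ is obtained by removing length $a$ from each end. Let $Q_B$ be the unit lattice cube containing $v$ when $x$ first reaches the core.

Suppose that $E_B\le A(M+2)a\sigma^2$. Then $\pi_B$ has length $O(Ma)$, and $v$ stays within $CM$ of $Q_B$. The time spent with $\phi\ge\sigma^{1/4}$ is $O(Ma\sigma^{3/2})=o(a\sigma)$. Along one edge of $\pi_B$, the angle $\phi$ varies by only $O(Ma)$.

So if $\phi>2\sigma^{1/4}$ anywhere over the core, the block contains a *close pair*: two rescaled samples at distance $o(1)$ from each other, within $CM$ of $Q_B$. For a given cube, this event has probability $o(1)$.

If there is no close pair, $\pi_B$ is a graph $v(t)$ over the core. It has three properties.

First, $\frac12\int|v'|^2dt\le(1+o(1))(a\sigma^2)^{-1}\int_{\pi_B}(1-\cos\phi)\,d\tau$.

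Second, on each edge the distance from $v$ to the $f$-parabola with the same ends is uniformly small. Indeed, $v'=(1+o(1))P$, where $P=N^{\mathsf T}\dot\pi/\sigma$ and $\int|v'|\le CM$. Along an edge,
$$P'=-(a/\sigma)N^{\mathsf T}\tilde\gamma''\cos\phi,$$
whose $L^1$ distance from $f$ is small. Here the normal spaces of $\gamma$ and $\tilde\gamma$ at $x_B$ are identified by a rotation close to the identity.

Third, the walls of the model approximate the constraints. Walls occur only if $b>0$. For a wall $i$, the function $h_i\circ\tilde\gamma$ vanishes on all but a fraction $O(\eta)$ of $B$. It is nonnegative with bounded second derivative, so it is $O((\eta Ma)^2)$ on the core. Taylor's formula and (9) give
$$\frac{h_i(\pi)}{a\sigma}=\big(N^{\mathsf T}\nabla h_i(\tilde\gamma)\big)(x_B)\cdot v+O(\eta^2M^2+M\ell+\ell^2).$$
Since $v$ stays within $CM$ of $Q_B$, the right side equals $\nu_i\cdot v$ plus a constant determined by $B$ and $Q_B$, up to a small error. The $\nu_i$ are independent, so one translation of $v$, also determined by $B$ and $Q_B$, achieves
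$$\omega\le\nu_i\cdot v-\frac{h_i(\pi)}{a\sigma}\le3\omega\qquad\text{for all walls }i.$$
The margin $\omega$ is small, but can be taken much larger than the errors in the second property.

The values $h_i(\pi)/a\sigma$ are $O(M)$, because their oscillation is $O(M)$ and the bound on $E_B$ controls them somewhere in the block. Replacing $(a/\sigma)\tilde\mu_i$ by $b\mu_i(x_B)$ in the rescaled form of (8) therefore causes a small error. It follows that the translated curve has action at most $(1+\varepsilon)E_B/a\sigma^2+1$.

Replace each edge, or part of an edge, by the $f$-parabola with the same ends. The action does not increase, and the margin keeps the curve in the cone. Declare the parabolas longer than $\rho'$ to be breaks; by (6), this multiplies the cost by at most $1+\varepsilon$. Finally, cover both ends by breaks. The result is a chain of cost at most
$$(1+\varepsilon)^2\frac{E_B}{a\sigma^2}+2+2\Lambda(\Lambda+\rho').\tag{11}$$

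*Counting exceptional blocks.* Call $(B,Q)$ *exceptional* if it has a close pair, or if, after the translation above, it has a chain that starts in the translated cube and costs at most $(e_{x_B}-\varepsilon)M$. By Lemma 2 this has probability at most $2\exp(-\sqrt M)$. For a fixed sequence of cubes, these events are independent.

By (9), the total variation of $v$ along $\pi$ is $O(Mm)$. There are thus at most $(CM)^{dm}$ possible sequences of cubes. The probability that any of them has at least $\varepsilon m$ exceptional blocks is at most
$$2^m(CM)^{dm}\big(2\exp(-\sqrt M)\big)^{\varepsilon m}\le\exp(-m),$$
provided $M$ was chosen large enough. Since $m$ grows at least as a power of $\lambda$, this bound survives the union over pairs of net points.

Every other represented block satisfies $E_B\ge(e_{x_B}-C\varepsilon)(M+2)a\sigma^2$. This follows from (11) for large $M$, or directly if $E_B>A(M+2)a\sigma^2$. Summing over blocks and pieces gives total excess at least $\sigma^2(\Phi_\gamma-C\varepsilon)$, as required.

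**Lemma 4 (Lower bound).** Under (H), for every $\varepsilon>0$,
$$\mathbb P\big(G<\sigma^2(\Phi(b,\rho)-\varepsilon)\big)=O(\lambda^{-20}).$$

These bounds transfer to exactly $n$ samples. Adding samples cannot lengthen the solution. Except with probability exponentially small in $n^{1/3}$, the $n$ samples can be placed between two Poisson processes of intensities $(n\pm n^{2/3})/|F|$.

### 3.5 Extending the bounds to obstacles with corners

For sparse roadmaps, Assumption 2 suffices. Let (1) hold with $\lambda r^d=n^{o(1)}$, and put $\ell=\lambda^{-1/2d}$. Then $\sigma=\lambda^{-o(1)}$, so $r/\ell$ and every positive power of $\ell$ are $o(\sigma^2)$. Work with Poisson samples, and extend the process to all of $\mathbb R^d$.

Take two points at distance $D\in[\ell/4,4\ell]$, and regard the ball of radius $3D$ about the first as an obstacle-free space. After rescaling by $1/D$, the second case of (H) holds, with intensity of order $\lambda^{1/2}$ and $(b,\rho)=(0,1)$. Lemmas 3 and 4 show that the roadmap distance between the two points, in this ball, lies in
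$$\big[D(1+(c_d-\varepsilon)\sigma^2),\ D(1+(c_d+\varepsilon)\sigma^2)\big],\tag{12}$$
except with probability $O(\lambda^{-9})$. The bound is uniform in $D$ because the lemmas hold along every sequence. By the Mecke formula, (12) holds for all such pairs of vertices, except with probability $O(\lambda^{-7})$.

For the upper bound, take a path of clearance $20\ell$ and length $I^*+o(\sigma^2)$. Inscribe a polygon with sides between $\ell$ and $2\ell$. Move each interior corner to a sample within distance $r$, which exists by the covering event of Section 3.3. This adds length $O(r/\ell)$. The balls used in (12) are free, so (12) applies to every side.

For the lower bound, cut the solution at vertices into pieces of length between $\ell$ and $3\ell$. Each piece is at least $1+(c_d-\varepsilon)\sigma^2$ times as long as its chord. This is immediate if the piece is more than twice as long as its chord, and follows from (12) otherwise. The chords form a path within $3\ell$ of $F$, so their total length is at least $I^*-o(\sigma^2)$.

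**Theorem 1 (Gap of sparse roadmaps).** Suppose that Assumption 2 holds, that $r_n$ satisfies (1), and that $nr_n^d=n^{o(1)}$. For every $\varepsilon>0$ and all large $n$,
$$\mathbb P\left(\left|\frac{G(n,r_n)}{c_d\,I^*(\lambda r_n^d)^{-2/(d-1)}}-1\right|>\varepsilon\right)\le n^{-2}.$$

### 3.6 Finalizing the gap law for every radius

Let Assumption 1 hold and let the query be blocked. Define
$$\Psi(\lambda,r)=\inf_\gamma\int_0^{I^*}e\big(\mathcal K_\gamma(x),-\gamma''(x),r,\lambda\big)\,dx,$$
where $\gamma$ ranges over shortest paths. By (5), $\Psi(\lambda,r)=\sigma^2\Phi(a/\sigma,r/a)$.

The pair $(a/\sigma,r/a)$ lies on the compact curve $([0,1]\times\{1\})\cup(\{1\}\times[1,\infty])$. Every point of this curve is the limit of a sequence satisfying (H). Lemmas 3 and 4 identify the limit of $G/\sigma^2$ along every such sequence. A diagonal argument therefore shows that $\Phi$ is continuous on the curve.

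The function $\Phi$ is also positive there. For $\rho<\infty$ this is immediate from Lemma 1. For $\rho=\infty$, the condition $I^*>|q_s-q_g|$ bounds $\int|\gamma''|$ away from zero, and Lemma 1 and Jensen's inequality apply.

Any sequence of radii satisfying (1) has a subsequence on which the pair converges, and on which $\lambda r^d$ stays on one side of $(\log n)^3$. Above this value, Lemmas 3 and 4 apply. Below it, Theorem 1 applies, and it agrees with $\Phi(0,1)=c_dI^*$. This proves the main result.

**Theorem 2 (Gap law).** Suppose that Assumption 1 holds and the query is blocked. For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and every $r\le\infty$ satisfying (1),
$$\mathbb P\left(\left|\frac{G(n,r)}{\Psi(\lambda,r)}-1\right|>\varepsilon\right)\le n^{-2}.$$
Uniformly over these radii, $\Psi$ has order $(\lambda r^d)^{-2/(d-1)}+\lambda^{-2/(2d-1)}$. Moreover,
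$$\Psi(\lambda,r)\sim\begin{cases}c_d\,I^*(\lambda r^d)^{-2/(d-1)}&\text{if }r\lambda^{1/(2d-1)}\to0,\\[2pt] \Phi(1,\infty)\,\lambda^{-2/(2d-1)}&\text{if }r\lambda^{1/(2d-1)}\to\infty.\end{cases}$$
If at most one constraint vanishes at each point of each shortest path, then $\Phi(1,\infty)=c'_d\inf_\gamma\int|\gamma''|^{2d/(2d-1)}$.

In particular, a radius of order $n^{-1/(2d-1)}$ already attains the best rate. Longer connections can improve only the constant.

## 4 Using the gap law in practice

The planner cannot evaluate $\Psi$, which depends on the unknown shortest paths. It can, however, use the way $\Psi$ scales.

### 4.1 Online prediction of $I^*$

Take $\beta=\alpha^2$ in (5). This choice leaves both $\mathcal K$ and $f$ unchanged, so it acts in the same way at every point of every shortest path. With $\alpha=2^{1/(2d-1)}$,
$$\Psi(\lambda/2,\alpha r)=\alpha^2\,\Psi(\lambda,r).\tag{13}$$
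The expression in Theorem 1 satisfies the same identity. Comparing the two regimes of Theorem 2 shows that no other enlargement of the radius gives the same ratio in both.

The planner therefore builds a second roadmap on the first half of its samples, with radius $\alpha r_n$, and computes
$$\boxed{\ \widehat G_n=\frac{I\big(\lfloor n/2\rfloor,\ 2^{1/(2d-1)}r_n\big)-I(n,r_n)}{2^{2/(2d-1)}-1}\ }$$
It sets $\widehat G_n=\infty$ if either roadmap has no solution.

The unknown $I^*$ cancels in the numerator. If $\lambda r_n^d\ge2\kappa_d\log n$, both roadmaps satisfy (1). By Theorems 1 and 2, identity (13) and the Borel–Cantelli lemma, the ratio of their gaps tends to $\alpha^2$ almost surely. Rounding $n/2$ is harmless by Lemma 1, and the two roadmaps need not be independent.

**Theorem 3 (Measuring the gap).** Let the query be blocked and $\lambda r_n^d\ge2\kappa_d\log n$. Suppose either that Assumption 1 holds, or that Assumption 2 holds and $nr_n^d=n^{o(1)}$. Then $\widehat G_n$ is asymptotically exact. In particular, for every $\eta>0$, almost surely for all large $n$,
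$$I(n,r_n)-(1+\eta)\widehat G_n\ \le\ I^*\ \le\ I(n,r_n)-(1-\eta)\widehat G_n .$$

Thus $I(n,r_n)-\widehat G_n$ predicts the global optimum with an error of smaller order than that of the returned path.

### 4.2 Deriving a stopping criterion

Fix a safety margin $\eta\in(0,1/2)$. For a tolerance $\delta$, define
$$T_\delta=\min\{n:0<\widehat G_n\le(1-\eta)\,\delta\,I(n,r_n)<\infty\}.$$
An oracle that knows $I^*$ would stop at $T^*_\delta=\min\{n:I(n,r_n)\le(1+\delta)I^*\}$.

Almost surely every gap is positive. Indeed, a solution of a blocked query bends at a sample in the interior of $F$, where it can be shortened. The gaps also tend to zero. By Theorem 3, both stopping times are therefore finite and tend to infinity as $\delta\to0$.

At time $T_\delta$, the gap is then at most $(1+o(1))(1-\eta)\delta I^*$. At time $T^*_{(1-2\eta)\delta}$, the estimate is positive and at most $(1+o(1))(1-2\eta)\delta I^*$, so the criterion is already met. This gives the following.

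**Corollary 1 (Nearly optimal stopping).** Under the hypotheses of Theorem 3, almost surely, for all sufficiently small $\delta$, the path returned at time $T_\delta$ has length at most $(1+\delta)I^*$, and
$$T^*_\delta\le T_\delta\le T^*_{(1-2\eta)\delta}.$$

For a fixed radius under Assumption 1, Theorem 2 makes $T^*_\delta$ asymptotic to a constant times $\delta^{-(d-1/2)}$. The criterion then uses at most $(1-2\eta)^{-(d-1/2)}+o(1)$ times as many samples as the oracle.

## 5 Discussion

Among smooth obstacles, the optimality gap of a roadmap is deterministic to first order, and a single scaling identity makes it observable at every admissible radius. The resulting prediction and stopping criterion need no clearance and no prior estimate of the optimal length.

The guarantees are asymptotic for each fixed problem. No rate is proved for the convergence of $\widehat G_n/G(n,r_n)$, and no experiments are reported. Some dependence on the problem is unavoidable, since a sufficiently thin tunnel can change $I^*$ while leaving both roadmaps unchanged with high probability. The constants $c_d$ and $c'_d$ are defined but not evaluated; the estimate does not need them.

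Several questions remain. When a shortest path bends at a sharp corner, only sparse roadmaps are covered here. A limit law for the fluctuations of the gap could replace the margin $\eta$ by a calibrated confidence level. It would also be useful to know whether tree-based planners satisfy an identity like (13).
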